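# The Statistical Limits of Kernel Contrastive Learning under Similarity Structure: A Minimax Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Contrastive Learning (KCL) aligns positive pairs and repels negative pairs with a weight $\lambda$. Waida et al. (2023) bounded its generalization error and, under a pointwise similarity assumption, its downstream classification error. We determine how far both bounds can be improved for nonnegative kernels. Let $n$ be the number of positive pairs and $D$ the logarithm of the size of the encoder class. We first show that the minimax excess loss is of order $\lambda^{1/4}\sqrt{D/n}+\lambda D^2/n^2$ when some encoder has nonpositive loss, in place of $\lambda\sqrt{D/n}$. We then consider realizable problems with $K$ balanced classes, similarity level $\gamma$, and limited leakage between classes. Their minimax classification error is of order $\min\{1,KD/(n\min\{\gamma,n\})\}$. KCL attains this rate with one label per class, up to a logarithmic factor that cannot always be removed. Finally, we show that this rate cannot be derived from the population loss: the loss of every learner can diverge while the error of KCL tends to zero.

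## 1 Introduction

Contrastive learning trains an encoder by pulling together two views of one datum and pushing apart views of independent data (Chen et al., 2020). Its guarantees are usually proved in two steps. A generalization bound shows that the trained encoder has small population loss, and a surrogate bound converts this into small downstream error (Arora et al., 2019; HaoChen et al., 2021).

Waida et al. (2023) follow this plan for Kernel Contrastive Learning (KCL). Their analysis has two characteristic parameters: the weight $\lambda$ of the negative term, and a threshold $\delta$ on the statistical similarity of points in the same cluster. In this paper, we study the following question: *How many positive pairs are needed, as a function of the weight and the similarity threshold?*

Their generalization term grows linearly in $\lambda$ and does not improve with $\delta$. The table compares the sample sizes that make their statistical terms at most $\epsilon$ with the optimal ones. Here there are $2^D$ encoders and $K$ balanced classes, and $\gamma=\lambda+\delta$. The precise conditions appear in Section 4.

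| Goal | Waida et al. (2023) | Necessary and sufficient |
|---|---|---|
| Excess loss $\epsilon$ | $\lambda^2D/\epsilon^2$ | $\sqrt\lambda\,D/\epsilon^2$ |
| Classification error $\epsilon$ | $K^4(1+\lambda)^2D/\epsilon^2$ | $KD/(\gamma\epsilon)+\sqrt{KD/\epsilon}$ |

### 1.1 Contributions

1. We determine the minimax excess kernel contrastive loss (Section 4.1). The factor $\lambda$ is optimal in general, and it becomes $\lambda^{1/4}$ when some encoder has nonpositive loss.
2. We prove a surrogate bound with a fast rate for the unmodified KCL minimizer (Section 4.2). It needs one label per class and no condition on the learned encoder.
3. We prove matching lower bounds for the classification error (Section 4.3). They identify $\lambda+\delta$ as the batch size beyond which further negatives do not improve the rate. Up to a logarithm, they extend to learners that output an arbitrary similarity function.
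4. We show that the optimal classification rate cannot be obtained by the two-step plan (Section 4.4).

### 1.2 Related Work

Kernel contrastive objectives go back to Li et al. (2021), and Koromilas et al. (2024) study their minimizers. Generalization bounds for other contrastive losses include those of Arora et al. (2019), HaoChen et al. (2021), Wang et al. (2022), Lei et al. (2023), Li et al. (2026), and Hieu and Ledent (2026). Alon et al. (2024) determine the sample complexity of learning from labeled distance comparisons. Waida and Kanamori (2025) give nonparametric rates for learning a fixed number of classes from pairs. To our knowledge, no minimax rate was known for KCL or for its similarity assumption.

The negative term of KCL is a smoothed collision count, so our results are also related to distribution testing (Goldreich and Ron, 2000; Diakonikolas et al., 2018). We credit the specific tools after each result.

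## 2 Preliminaries

### 2.1 Problem Setup

A positive pair consists of two views that are conditionally i.i.d. given a raw datum. Its law is $P_+$, with density $w(x,x')$. Its marginal is $P$, with density $w(x)>0$ on a set $\mathbb X$. We write $\mathbb E_+$ and $\mathbb E_-$ for expectations under $P_+$ and $P\otimes P$. Encoders map a known ambient set containing $\mathbb X$ to the sphere $\mathbb S^{d-1}$. The set $\mathbb X$ is part of the unknown distribution.

We observe $n\ge2$ independent positive pairs $(X_i,X_i')$. They are divided into fixed batches of size $b\ge2$, where $b$ divides $n$. Let $\mathcal E$ be the set of ordered pairs $i\ne j$ in a common batch, so that $|\mathcal E|=n(b-1)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $C$ denotes a universal constant.

### 2.2 Kernel Contrastive Learning

**Assumption 1.** The kernel $k$ on $\mathbb S^{d-1}$ is continuous, positive definite and nonnegative, and $k(z,z)=1$.

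Both kernels in the experiments of Waida et al. satisfy this assumption: the Gaussian kernel $e^{-\|z-z'\|^2/\sigma^2}$ and the quadratic kernel $(z^\top z')^2$. We impose it throughout.

Put $G_f(x,x')=k(f(x),f(x'))$ and $U(f)=\mathbb E_-G_f$. The population and empirical losses are
$$L(f)=-\mathbb E_+G_f+\lambda U(f),\qquad \widehat L(f)=-\widehat{\mathbb E}_+G_f+\lambda\widehat U(f),$$
where
$$\widehat{\mathbb E}_+F=\frac1n\sum_{i=1}^nF(X_i,X_i'),\qquad \widehat U(f)=\frac1{|\mathcal E|}\sum_{(i,j)\in\mathcal E}G_f(X_i,X_j').$$
The case $b=n$ is the empirical loss of Waida et al. We assume that a measurable minimizer $\widehat f$ of $\widehat L$ over the encoder class $\mathcal F$ exists.

We say that $\mathcal F$ has *complexity* $D\ge1$ if there is a set of at most $2^D$ encoders, called the net, such that each $f\in\mathcal F$ has a net point $g$ with
$$\|G_f-G_g\|_\infty\le\frac1{32(1+\lambda)n}.\tag{1}$$
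Replacing $f$ by $g$ then changes $L$ and $\widehat L$ by at most $1/(32n)$. A class of $2^D$ encoders has complexity $D$. For a bounded, Lipschitz-parametrized family and a Lipschitz kernel, one can take $D$ to be the number of parameters times a logarithm.

## 3 A Minimax Formulation Based on Statistical Similarity

### 3.1 Key Ingredient: Similarity Level

**Assumption 2** (Waida et al., 2023). There are $\delta\in\mathbb R$ and a measurable labeling $y:\mathbb X\to[K]$ such that
$$\frac{w(x,x')}{w(x)w(x')}-\lambda\ge\delta\quad\text{whenever }y(x)=y(x').$$

Waida et al. state this with possibly overlapping clusters that contain the classes $\mathbb C_i=\{y=i\}$. The two forms are equivalent.

We call $\gamma=\lambda+\delta$ the *similarity level*. It describes the data, whereas $\lambda$ is chosen by the user. Let $p>0$ and $\tau$ be the smallest and largest class probabilities. When $\gamma>0$, integrating the assumption over a class gives $\tau\le1/\gamma$.

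Let $I(x,x')=\mathbf 1\{y(x)=y(x')\}$. An encoder is *ideal* if $G_f=I$ on $\mathbb X\times\mathbb X$. We write $L^*$ and $\widehat L^*$ for the losses with $I$ in place of $G_f$. Note that $L^*\le0$ when $\delta\ge0$.

Positive pairs may cross classes. We define the *leakage* and the *excess leakage* by
$$\alpha(x)=P_+\big(y(X')\ne y(X)\mid X=x\big),\qquad \Lambda=\mathbb E\big(\alpha(X)-\lambda p/6\big)_+ .$$
Assumption 2 gives $\alpha\le1-\gamma p$ for $\gamma>0$. In particular, it implies $\Lambda=0$ when $\lambda=\delta$ and $\gamma p\ge12/13$.

### 3.2 Formulation and Example

We use two downstream errors.

- $\mathrm{Err}_*(f)$ is the error of the best measurable classifier based on $f(X)$.
- $\mathrm{Err}_1(f)$ is the one-shot error. We draw $X\sim P$ and, independently, one exemplar $\widetilde X_i\sim P(\cdot\mid\mathbb C_i)$ for each class. We predict $\arg\max_iG_f(X,\widetilde X_i)$, breaking ties uniformly.

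The one-shot rule is linear in the reproducing kernel Hilbert space. Hence the optimal linear error studied by Waida et al. lies between $\mathrm{Err}_*$ and $\mathrm{Err}_1$.

A *learner* is a possibly randomized rule that knows $\mathcal F$ and all parameters and returns some $\check f\in\mathcal F$. If $b=n$, it may use the sample in any way. If $b<n$, it may use only the values $G_f(x,x')$ for $f\in\mathcal F$ and views $x,x'$ in a common batch.

**Definition 1.** For $1\le\gamma\le K$, let $\mathcal P(K,\gamma,\mathcal F)$ consist of the problems $(P_+,y)$ that satisfy Assumption 2 with $\lambda=\delta=\gamma/2$, have $K$ classes of probability $1/K$, have $\Lambda=0$, and admit an ideal encoder in $\mathcal F$.

**Example 1.** Let $\mathbb X$ be finite with $K$ balanced classes. With probability $\theta$, draw a uniform class and then two independent views from it. Otherwise draw one view from $P$ and repeat it. The similarity level is at least $\theta K$, and $\alpha=0$. The case $\theta=1$ is a discrete version of Example 1 of Waida et al.

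All lower bounds below are stated for integer $D$ and for the quadratic kernel with $d$ large enough. They use only the existence of enough points $z_i$ with $k(z_i,z_j)=\mathbf 1\{i=j\}$.

## 4 Theoretical Results

### 4.1 The Optimal Generalization Error Bound for KCL

We begin with the loss itself. Assumption 2 is not needed here.

**Theorem 1.** *Let $b=n$, $\lambda\ge1$, $1/\lambda\le u\le1$, and $D\le n$. Put*
$$\mathrm{Gen}(t)=\lambda u^{3/4}\sqrt{t/n}+\lambda t^2/n^2 .$$

*(a) Suppose that $\mathcal F$ has complexity $D$, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$, every $f\in\mathcal F$ with $U(f)\le u$ satisfies*
$$L(\widehat f)-L(f)\lesssim\mathrm{Gen}\big(D+\log(1/\varepsilon)\big).$$

*(b) There is a class of $2^D$ encoders with the following property. For every learner, there is a distribution whose best encoder $f^*\in\mathcal F$ has $U(f^*)\le u$ and for which, with probability at least $1/4$,*
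$$L(\check f)-L(f^*)\gtrsim\mathrm{Gen}(D).$$

The proof is given in Appendix A. Since $L(f)\le0$ implies $U(f)\le1/\lambda$, we may take $u=1/\lambda$ whenever some encoder has nonpositive loss. The rate is then
$$\lambda^{1/4}\sqrt{D/n}+\lambda D^2/n^2 .$$
For this value of $u$, the hard distributions in (b) also have $L(f^*)\le0$.

#### 4.1.1 Comparison to Related Work

For a finite class, Theorem 3 of Waida et al. gives the rate $\lambda\sqrt{D/n}$. The case $u=1$ of our theorem shows that this is optimal without further information. The case $u=1/\lambda$ reduces the required sample size by a factor $\lambda^{3/2}$.

The upper bound combines the inequality of Giné et al. (2000) with the observation that positive definiteness and nonnegativity control all of its parameters through $U(f)$. For the equality kernel, related tail bounds are due to Skorski (2020).

### 4.2 A Surrogate Bound with a Fast Rate

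Next, we bound the classification error of $\widehat f$ without first bounding $L(\widehat f)$.

**Theorem 2.** *Suppose that Assumption 2 holds with $0<\lambda\le\delta$ and that $\mathcal F$ has complexity $D$. Then*
$$\mathbb E\,\mathrm{Err}_1(\widehat f)\le\frac{48}{\lambda p}\Big(\inf_{f\in\mathcal F}L(f)-L^*+3\Lambda\Big)+\frac{CD}{np}\Big(\frac1\lambda+\frac\ell b\Big),$$
*where*
$$\ell=1+\frac{\log n}{\log(e+1/(b\tau))}.$$

The proof is given in Appendix B. The condition $\lambda\le\delta$ asks only that the weight be at most half the similarity level. An ideal encoder need not exist. For example, with the Gaussian kernel, an encoder that maps the classes to orthonormal vectors has $L(f)-L^*\le\lambda e^{-2/\sigma^2}$.

On $\mathcal P(K,\gamma,\mathcal F)$ with $b=n$, the theorem gives
$$\mathbb E\,\mathrm{Err}_1(\widehat f)\lesssim\frac{KD}{\gamma n}+\ell\,\frac{KD}{n^2}.\tag{2}$$
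We always have $\ell\le1+\log n$, and $\ell\le1/\epsilon$ when $n\le K^{1-\epsilon}$.

The main difficulty is that an encoder can collapse a small set that the sample misses. Such a set can dominate the population loss while barely affecting classification. We therefore trim the cross-class similarity so that no point contributes more than $\tau$. The trimmed quantity still controls the error, and the empirical loss controls it at the rate above.

#### 4.2.1 Comparison to Related Work

Theorem 4 of Waida et al. assumes that $\widehat f$ has distinct cluster means. Its right-hand side contains three population quantities of $\widehat f$, and its statistical term is of order at least $K^2(1+\lambda)/\sqrt n$ for balanced disjoint clusters. The right-hand side of Theorem 2 does not involve $\widehat f$, and it can tend to zero with $n=o(K)$.

Later results concern other losses and targets. Li et al. (2026) bound a self-supervised generalization gap by order $n^{-1/2}+m^{-1/2}$ with $m$ negatives, and relate the loss to a ranking criterion. The supervised bounds of Hieu and Ledent (2026) contain a term of order $\sqrt{K/n}$. Neither gives a $K$-class error bound such as (2).

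The condition $\Lambda=0$ resembles the pointwise conditions for exact graph partitioning in Boedihardjo et al. (2021). Our proof uses a capped sum, which is a weighted form of the flow-based edge count of Kasiviswanathan et al. (2013).

### 4.3 Lower Bounds of the Classification Error

Both terms in (2) are necessary.

**Theorem 3.** *Let $K\ge4$ and $1\le\gamma\le K$. Put*
$$R=\min\Big\{1,\frac{KD}{n\min\{\gamma,b\}}\Big\}.$$

*(a) For every class of at most $2^D$ encoders, some learner has $\mathbb E\,\mathrm{Err}_1(\check f)\lesssim R$ throughout $\mathcal P(K,\gamma,\mathcal F)$.*

*(b) Suppose that $b=n$ or $nb\le K^2/16$. There is a class of $2^D$ encoders such that every learner has $\mathbb E\,\mathrm{Err}_*(\check f)\gtrsim R$ on some problem in $\mathcal P(K,\gamma,\mathcal F)$.*

In this range, the minimax rate is the same for one label per class as for an arbitrary head with unlimited labels. The rate improves in proportion to the batch size until $b$ reaches $\lambda+\delta$, and it does not improve afterwards.

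One might hope to do better by leaving $\mathcal F$, for instance by combining encoders. Call a learner *improper* if it returns an arbitrary function $S(x,x')$, to be used in place of $G_f$ in the one-shot rule.

**Theorem 4.** *Let $K\ge4$, $1\le\gamma\le K$, and $D\ge22\log_2n$. Suppose that $b=n$ or $8nb\log_2n\le K^2D$. There is a class of $2^D$ encoders such that every improper learner has, on some problem in $\mathcal P(K,\gamma,\mathcal F)$,*
$$\mathbb E\,\mathrm{Err}_1(S)\gtrsim\min\Big\{1,\frac{KD}{n\min\{\gamma,b\log_2n\}}\Big\}.$$

By (2) and Theorem 3, KCL with $b=n$ is minimax optimal when $n\le K^{1-\epsilon}$ for a fixed $\epsilon>0$, and also when $n\ge\gamma\log n$. Between these ranges it can lose almost the whole factor $\ell$.

**Proposition 1.** *Let $n=b=\gamma=K$ be large and $\lambda=K/2$. There are a class of at most $K$ encoders and a problem in $\mathcal P(K,K,\mathcal F)$ for which*
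$$\mathbb E\,\mathrm{Err}_*(\widehat f)\gtrsim\frac1K\Big(\frac{\log K}{\log\log K}\Big)^2,$$
*whereas the learner of Theorem 3(a) has expected error $\lesssim(\log K)/K$.*

These three results are proved in Appendix C.

#### 4.3.1 Comparison to Related Work

For $\gamma=K$ and a constant target error, the sample size $\sqrt{KD}+D$ has the same form as that of uniformity testing with failure probability $2^{-D}$ (Diakonikolas et al., 2018). That result concerns one discrete distribution. Here the encoders have continuous outputs, positive pairs may be weakly informative or cross classes, and the target is classification.

The heavy bin behind Proposition 1 is also what makes the collision tester suboptimal at high confidence (see Gupta and Price, 2022). The learner in Theorem 3(a) compares encoders in pairs, following the principle of Baraud et al. (2017). The lower bounds use the classical Assouad and likelihood-ratio methods.

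### 4.4 Application of the Theoretical Results: A Limit of Surrogate Bounds

Finally, we show that the loss can be much harder to learn than the classes.

**Theorem 5.** *Let $K\ge2$, $b=n\ge D$, and $\lambda=K/2$. There is a class of $2^D$ encoders such that, for every learner, some problem in $\mathcal P(K,K,\mathcal F)$ satisfies*
$$L(\check f)-L^*\ge\frac{KD^2}{128n^2}$$
*with probability at least $1-2^{-D/2}$.*

The proof is given in Appendix D. Take $D\asymp K^{1/4}$ and $n\asymp K^{2/3}$. The worst-case excess loss of every learner is then $\gtrsim K^{1/6}$. By (2), the expected classification error of KCL is $\lesssim K^{-1/12}$.

Now consider any surrogate bound $\mathrm{Err}_*(f)\le\varphi(L(f)-L^*)$ with $\varphi$ nondecreasing. In Example 1 with $\theta=1$ and even $K$, merging the classes in pairs gives excess loss $1/2$ and error $1/2$. Hence $\varphi(1/2)\ge1/2$. By Theorem 5, such a bound cannot guarantee small error for $D\le n\le\sqrt K\,D/8$, whichever generalization bound is used with it. In contrast, Theorem 3 needs only $n\gtrsim\sqrt{KD}+D$.

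## 5 Conclusion and Discussion

We determined the minimax rates of the excess loss and of the classification error for KCL. The weight enters the first through its fourth root. The similarity level enters the second as an effective batch size.

The results have several limitations. We measure complexity by covering numbers, whereas Waida et al. also allow Rademacher complexity. Our upper bounds require a nonnegative kernel. The exact classification rate assumes realizability and $\Lambda=0$, and we have not optimized the constant in the definition of $\Lambda$. For improper learners, a logarithmic gap remains. For fixed batches with $b<n$ and $nb>K^2/16$, our only lower bound involving $b$ is Theorem 4.

## References

- Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., and Yaroslavtsev, G. (2024). Optimal sample complexity of contrastive learning. *ICLR*.
- Arora, S., Khandeparkar, H., Khodak, M., Plevrakis, O., and Saunshi, N. (2019). A theoretical analysis of contrastive unsupervised representation learning. *ICML*.
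- Baraud, Y., Birgé, L., and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207.
- Boedihardjo, M., Deng, S., and Strohmer, T. (2021). A performance guarantee for spectral clustering. *SIAM J. Math. Data Sci.*, 3.
- Chen, T., Kornblith, S., Norouzi, M., and Hinton, G. (2020). A simple framework for contrastive learning of visual representations. *ICML*.
- de la Peña, V. and Montgomery-Smith, S. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.*, 23.
- Diakonikolas, I., Gouleakis, T., Peebles, J., and Price, E. (2018). Sample-optimal identity testing with high probability. *ICALP*.
- Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. *High Dimensional Probability II*.
- Goldreich, O. and Ron, D. (2000). On testing expansion in bounded-degree graphs. *ECCC*.
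- Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. *COLT*.
- HaoChen, J. Z., Wei, C., Gaidon, A., and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Hieu, N. M. and Ledent, A. (2026). A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596.
- Kasiviswanathan, S., Nissim, K., Raskhodnikova, S., and Smith, A. (2013). Analyzing graphs with node differential privacy. *TCC*.
- Koromilas, P., Bouritsas, G., Giannakopoulos, T., Nicolaou, M., and Panagakis, Y. (2024). Bridging mini-batch and asymptotic analysis in contrastive learning. *ICML*.
- Lei, Y., Yang, T., Ying, Y., and Zhou, D.-X. (2023). Generalization analysis for contrastive representation learning. *ICML*.
- Li, Y., Pogodin, R., Sutherland, D., and Gretton, A. (2021). Self-supervised learning with kernel dependence maximization. *NeurIPS*.
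- Li, Y., Wei, X., Yang, T., and Ying, Y. (2026). Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116.
- McDiarmid, C. and Reed, B. (2006). Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures Algorithms*, 29.
- Raab, M. and Steger, A. (1998). "Balls into bins": a simple and tight analysis. *RANDOM*.
- Skorski, M. (2020). Concentration bounds for the collision estimator. arXiv preprint.
- Waida, H. and Kanamori, T. (2025). Statistical learnability of smooth boundaries via pairwise binary classification with deep ReLU networks. arXiv:2501.07571.
- Waida, H., Wada, Y., Andéol, L., Nakagawa, T., Zhang, Y., and Kanamori, T. (2023). Towards understanding the mechanism of contrastive learning via similarity structure: A theoretical analysis. arXiv:2304.00395.
- Wang, Z., Luo, Y., Li, Y., Zhu, J., and Schölkopf, B. (2022). Spectral representation learning for conditional moment models. arXiv preprint.

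## A Proofs in Section 4.1

### A.1 A Useful Lemma

We use the following consequence of Theorem 3.3 of Giné et al. (2000) and decoupling (de la Peña and Montgomery-Smith, 1995). The operator norm in their statement has been bounded by the $L^2$ norm.

Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $\psi$ be bounded and symmetric with $\mathbb E\psi(\xi,\xi_1)=0$ for every $\xi$. For $t\ge1$, with probability at least $1-Ce^{-t}$,
$$\Big|\sum_{i\ne j}\psi(\xi_i,\xi_j)\Big|\lesssim nt\|\psi\|_{L^2}+\sqrt n\,t^{3/2}\sup_\xi\|\psi(\xi,\cdot)\|_{L^2}+t^2\|\psi\|_\infty.\tag{3}$$

**Lemma 1.** *Let $b=n$, $t\ge1$, and $r=\sqrt{t/n}$. For a fixed encoder $f$, with probability at least $1-Ce^{-t}$,*
$$|\widehat U(f)-U(f)|\lesssim U(f)^{3/4}r+r^4 .$$

*Proof.* Write $G=G_f$, $U=U(f)$, $h(x)=k(\cdot,f(x))$, and $\mu=\mathbb Eh(X)$. Since $\|h(x)\|=1$ and $\|\mu\|^2=U$,
$$0\le\mathbb EG(x,X)=\langle h(x),\mu\rangle\le\sqrt U\quad\text{for every }x.$$

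Let $\xi_i=(X_i,X_i')$, and define
$$\overline G(\xi_1,\xi_2)=\tfrac12\big(G(X_1,X_2')+G(X_2,X_1')\big),\qquad \phi(\xi)=\mathbb E\overline G(\xi,\xi_2).$$
Then $0\le\phi\le\sqrt U$ and $\mathbb E\phi=U$, so $\mathbb E\phi^2\le U^{3/2}$. With $\psi(\xi,\xi')=\overline G(\xi,\xi')-\phi(\xi)-\phi(\xi')+U$, Hoeffding's decomposition is
$$\widehat U-U=\frac2n\sum_i(\phi(\xi_i)-U)+\frac1{n(n-1)}\sum_{i\ne j}\psi(\xi_i,\xi_j).$$
By Bernstein's inequality, the first term has absolute value $\lesssim U^{3/4}r+U^{1/2}r^2$ with probability at least $1-2e^{-t}$.

For the second term, we have $\|\psi\|_\infty\le2$ and $\|\psi\|_{L^2}^2\le\mathbb E\overline G^2\le U$. Since $\overline G$ and $\phi$ are nonnegative,
$$\|\psi(\xi,\cdot)\|_{L^2}^2=\operatorname{Var}\big(\overline G(\xi,\xi_2)-\phi(\xi_2)\big)\le\phi(\xi)+\mathbb E\phi^2\le2\sqrt U .$$
By (3), the second term has absolute value $\lesssim U^{1/2}r^2+U^{1/4}r^3+r^4$. Each intermediate monomial is at most $U^{3/4}r+r^4$. ∎

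### A.2 Proof of Theorem 1(a)

Let $r^2=(D+\log(1/\varepsilon))/n$. Apply Lemma 1, Hoeffding's inequality, and a union bound. With probability at least $1-\varepsilon$, every net point $g$ satisfies
$$|\widehat U(g)-U(g)|\lesssim U(g)^{3/4}r+r^4,\qquad|\widehat{\mathbb E}_+G_g-\mathbb E_+G_g|\lesssim r.\tag{4}$$
Young's inequality then gives $U\le2\widehat U+Cr^4$ and $\widehat U\le2U+Cr^4$ on the net.

Let $g$ and $\widehat g$ be the net points of $f$ and $\widehat f$. By (1), we have $U(g)\le2u$ and $\widehat L(\widehat g)\le\widehat L(g)+1/n$. The positive term lies in $[0,1]$, so $\widehat U(\widehat g)\le\widehat U(g)+2/\lambda$. It follows that $U(\widehat g)\lesssim u+r^4$.

Applying (4) to $g$ and $\widehat g$ gives
$$L(\widehat f)-L(f)\lesssim1/n+r+\lambda(u^{3/4}r+r^4).$$
The first two terms are absorbed because $1/n\le r$ and $\lambda u^{3/4}\ge1$. ∎

### A.3 Proof of Theorem 1(b)

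Let $m=2^D$. On $[K]\times\{0,1\}^m$, define $f_j(c,\omega)=z_0$ if $\omega_j=1$, and $f_j(c,\omega)=z_c$ otherwise.

Fix $0\le q<q'\le1/2$ and an index $J\in[m]$. The two views share a uniform class $c$. All their bits are independent, with mean $q$ in coordinate $J$ and mean $q'$ elsewhere. An encoder whose bit has mean $a$ has loss
$$\mathcal L(a)=-a^2-(1-a)^2+\lambda\Big(a^2+\frac{(1-a)^2}K\Big).\tag{5}$$

Take $K=\lceil16/u\rceil$, $q=\sqrt u/8$, $r=\sqrt{D/n}$, and $\sqrt{q'}=\sqrt q+r/12$. Then $q'<1/2$, $q\ge2/K$, and $U(f_J)\le5u/64$. In particular, $L(f_J)<0$ when $u=1/\lambda$.

The function $-a^2-(1-a)^2$ increases on $[0,1/2]$. Therefore
$$\mathcal L(q')-\mathcal L(q)\ge\lambda(q'-q)\Big(q'+q-\frac2K\Big)\ge\lambda(q'-q)q'\ge\frac{\lambda r}{12}(q')^{3/2}\gtrsim\mathrm{Gen}(D).$$

It remains to show that $J$ cannot be identified. Let $J$ be uniform, and let $\check J$ be the index returned by the learner. Compare the sample with a reference sample in which all bits have mean $q'$. Writing $\mathrm{kl}$ for binary relative entropy, the relative entropy between the two samples is
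$$2n\,\mathrm{kl}(q\|q')\le2n\frac{(q'-q)^2}{q'(1-q')}\le\frac D9 .$$
Under the reference law, $\Pr(\check J=J)=2^{-D}$. Data processing gives $\mathrm{kl}(\Pr(\check J=J)\,\|\,2^{-D})\le D/9$.

On the other hand, $\mathrm{kl}(3/4\,\|\,2^{-D})\ge D/8$. Indeed, it exceeds $0.13$ for $D=1$, and it is at least $(3D/4-1)\log2$ for $D\ge2$. Thus $\Pr(\check J\ne J)\ge1/4$, and the same holds for some fixed $J$. ∎

## B Proofs in Section 4.2

Throughout this appendix, Assumption 2 holds with $0<\lambda\le\delta$. In particular, $\lambda\tau\le1/2$.

### B.1 Useful Lemmas on the Geometry of an Encoder

Fix an encoder $g$. Write $G=G_g$ and $h(x)=k(\cdot,g(x))$, and define
$$A=(1-G)I,\qquad B=G(1-I),\qquad\mathfrak s=\mathbb E_-A .$$
Thus $A$ measures the splitting of classes, $B$ measures their merging, and $G-I=B-A$. Integrals are with respect to $P$ unless stated otherwise.

**Lemma 2.** *There are a symmetric function $0\le\widetilde B\le B$ and a measurable set $\mathbb H$ such that:*

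1. *$\int\widetilde B(x,\cdot)\le\tau$ for almost every $x$;*
2. *$\int_{\mathbb H^c}B(x,\cdot)\le\tau$ for every $x\notin\mathbb H$;*
3. *$\beta+\tau P(\mathbb H)\le\mathfrak t$, where $\beta=\iint_{\mathbb H^c\times\mathbb H^c}B$ and $\mathfrak t=\mathbb E_-\widetilde B$.*

*Proof.* The symmetric functions between $0$ and $B$ that satisfy property 1 form a weakly compact convex subset of $L^2(P\otimes P)$. Let $\widetilde B$ maximize the integral over this set. Put $\deg(x)=\int\widetilde B(x,\cdot)$ and $\mathbb H=\{\deg\ge\tau\}$.

For $0<\epsilon<1$, let $V_\epsilon=\{\deg\le\tau-\epsilon\}$. The function $\widetilde B+\epsilon(B-\widetilde B)\mathbf 1_{V_\epsilon\times V_\epsilon}$ is feasible, so $\widetilde B=B$ almost everywhere on $V_\epsilon\times V_\epsilon$. Letting $\epsilon\to0$ gives this equality on $\mathbb H^c\times\mathbb H^c$.

Property 2 follows after adding a null set to $\mathbb H$. Property 3 follows by integrating $\deg$ over $\mathbb H$ and over $\mathbb H^c$. ∎

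**Lemma 3.** *If $\|G_f-G\|_\infty\le1/32$, then $\mathrm{Err}_1(f)\le16(\mathfrak s+\mathfrak t)/p$.*

*Proof.* The encoder $f$ can err only if $G(X,\widetilde X_{y(X)})\le15/16$, or if $G(X,\widetilde X_j)\ge7/8$ for some $j\ne y(X)$. By Markov's inequality, the first event has probability at most $16\mathfrak s/p$. We divide the second event into three cases.

The case $X\in\mathbb H$ has probability at most $P(\mathbb H)$.

The case $X,\widetilde X_j\notin\mathbb H$ has probability at most $8\beta/(7p)$, by Markov's inequality and a sum over $j$.

The remaining case is $X\notin\mathbb H$ and $\widetilde X_j\in\mathbb H$. For a fixed $\tilde x$, let $V=\{x\notin\mathbb H:G(x,\tilde x)\ge7/8\}$. Each $x\in V$ has $\|h(x)-h(\tilde x)\|\le1/2$, so $G\ge1/2$ on $V\times V$. If $x_0\in V$, then property 2 gives $P(V\setminus\mathbb C_{y(x_0)})\le2\tau$. Hence $P(V)\le3\tau$. This case therefore has probability at most $3\tau\sum_jP(\mathbb H\mid\mathbb C_j)\le3\tau P(\mathbb H)/p$.

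By property 3 and $p\le\tau$, the three cases contribute at most $4\mathfrak t/p$. ∎

**Lemma 4.** $\mathbb E_+B\le\frac\lambda6(\mathfrak s+3\mathfrak t)+2\Lambda$.

*Proof.* Let $\alpha_0=\lambda p/6$ and $\rho(x)=\min\{1,\alpha_0/\alpha(x)\}$. Define $dQ=\rho(x)\rho(x')(1-I)\,dP_+$. Both marginals of $Q$ are at most $\alpha_0P$. Since $1-\rho(x)\rho(x')\le(1-\rho(x))+(1-\rho(x'))$,
$$\mathbb E_+B\le\int G\,dQ+2\mathbb E[\alpha(1-\rho)]=\int G\,dQ+2\Lambda .$$

Put $h_0=h\mathbf 1_{\mathbb H^c}$, $\mu_i=\mathbb E[h_0\mid\mathbb C_i]$, and $v(x)=h_0(x)-\mu_{y(x)}$. Let $e(x)=\mathbf 1_{\mathbb H^c}(x)\int_{\mathbb H^c}B(x,\cdot)$, so that $\mathbb Ee=\beta$. For $x\in\mathbb C_i$ and $x'\in\mathbb C_j$ with $i\ne j$,
$$\begin{aligned}\langle h_0(x),h_0(x')\rangle&=\langle v(x),v(x')\rangle+\langle h_0(x),\mu_j\rangle+\langle\mu_i,h_0(x')\rangle-\langle\mu_i,\mu_j\rangle\\&\le\frac{\|v(x)\|^2+\|v(x')\|^2}2+\frac{e(x)+e(x')}p,\end{aligned}$$
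where we used $k\ge0$. Also $G(x,x')\le\langle h_0(x),h_0(x')\rangle+\mathbf 1_{\mathbb H}(x)+\mathbf 1_{\mathbb H}(x')$. Consequently,
$$\int G\,dQ\le\alpha_0\big(\mathbb E\|v\|^2+2\beta/p+2P(\mathbb H)\big).$$

Within a class, $\|h_0(x)-h_0(x')\|^2\le2A(x,x')+\mathbf 1_{\mathbb H}(x)+\mathbf 1_{\mathbb H}(x')$. Hence
$$\mathbb E\|v\|^2=\sum_i\frac1{2P(\mathbb C_i)}\iint_{\mathbb C_i\times\mathbb C_i}\|h_0(x)-h_0(x')\|^2\le\frac{\mathfrak s}p+P(\mathbb H).$$
Thus $\int G\,dQ\le\frac\lambda6(\mathfrak s+2\beta+3pP(\mathbb H))$, and property 3 completes the proof. ∎

### B.2 Useful Results on Capped Sums

Fix an integer $N\ge32(1+b\tau)$. For $F:\mathbb X^2\to[0,1]$, write $F_{ij}=F(X_i,X_j')$ and define
$$Z(F)=\max\Big\{\sum_{(i,j)\in\mathcal E}\pi_{ij}\;:\;0\le\pi_{ij}\le F_{ij},\text{ and all row and column sums of }\pi\text{ are at most }N\Big\}.$$

We use the following case of the inequality of McDiarmid and Reed (2006). Let $W\ge0$ be a function of independent variables. Suppose that there are functions $W^{(l)}$, not depending on the $l$-th variable, with $0\le W-W^{(l)}\le1$ and $\sum_l(W-W^{(l)})\le2W$. Then
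$$\Pr(|W-\mathbb EW|\ge s)\le2\exp\Big(-\frac{s^2}{4(\mathbb EW+s)}\Big).$$
In particular, for $t>0$,
$$\Pr\big(|W-\mathbb EW|\ge\mathbb EW/16+68t\big)\le2e^{-t}.\tag{6}$$

**Lemma 5.**

1. *Inequality (6) holds for $W=n\widehat{\mathbb E}_+F$ and for $W=Z(F)/(2N)$.*
2. *$\mathbb EZ(B)\ge\frac{15}{16}|\mathcal E|\mathfrak t$ and $\mathbb EZ(A)\le|\mathcal E|\mathfrak s$.*
3. *There is a random variable $O$, the same for all encoders, such that $\sum_{\mathcal E}A_{ij}\le Z(A)+O$ and $\mathbb EO\le2\tau|\mathcal E|(eb\tau/N)^N$.*

*Proof.* 1. For the sum, omit its $l$-th term. For $Z$, let $Z^{(l)}$ be the optimum when row $l$ and column $l$ are forced to vanish. It does not depend on the $l$-th pair. Fix an optimizer $\pi$ for $Z$. Then $Z-Z^{(l)}$ is nonnegative and at most the mass of $\pi$ in row $l$ and column $l$. These masses are at most $2N$ and sum to $2Z$.

2. The second claim is immediate. For the first, let $r_i$ and $c_j$ be the row and column sums of $(\widetilde B_{ij})_{(i,j)\in\mathcal E}$. The array $\widetilde B_{ij}\mathbf 1\{r_i\le N,\,c_j\le N\}$ is feasible for $Z(B)$, so
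$$Z(B)\ge\sum_{\mathcal E}\widetilde B_{ij}\Big(1-\frac{r_i+c_j}N\Big).$$
For $l\notin\{i,j\}$, the $l$-th pair is independent of $(X_i,X_j')$. By Lemma 2, $\mathbb E[\widetilde B_{ij}r_i]$ and $\mathbb E[\widetilde B_{ij}c_j]$ are therefore at most $(1+b\tau)\mathfrak t$. The claim follows from the choice of $N$.

3. Let $O$ count the entries $(i,j)\in\mathcal E$ with $I_{ij}=1$ whose row or column contains more than $N$ such entries. Since $A\le I$, deleting these entries makes $(A_{ij})$ feasible.

We have $\Pr(I_{ij}=1)\le\tau$. Given $(X_i,X_j')$, the number of other ones in row $i$ is stochastically dominated by $\mathrm{Bin}(b,\tau)$. The same holds for column $j$. Finally, $\Pr(\mathrm{Bin}(b,\tau)\ge N)\le(eb\tau/N)^N$. ∎

For an encoder $g$ with associated functions $A$ and $B$, define
$$T(g)=\widehat{\mathbb E}_+(A-B)+\frac\lambda{|\mathcal E|}\big(Z(B)-Z(A)\big).$$

**Lemma 6.** *There is a random variable $\zeta\ge0$ with $\mathbb E\zeta\lesssim\frac Dn(1+\lambda N/b)$ such that, for every $f\in\mathcal F$ with net point $g$,*
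$$\frac{\lambda p}{48}\mathrm{Err}_1(f)\le T(g)+3\Lambda+\zeta .$$

*Proof.* Consider both variables $W$ of Lemma 5(1), for $F\in\{A,B\}$ and all net points. Let $t^*$ be the least $t\ge0$ such that they all satisfy $|W-\mathbb EW|\le\mathbb EW/16+68t$. By (6), $\Pr(t^*>t)\le8\cdot2^De^{-t}$, so $\mathbb Et^*\lesssim D$. Put $\zeta=t^*(136/n+272\lambda N/|\mathcal E|)$.

By Lemma 5(2),
$$T(g)\ge\tfrac{15}{16}\mathbb E_+A-\tfrac{17}{16}\mathbb E_+B+\big(\tfrac{15}{16}\big)^2\lambda\mathfrak t-\tfrac{17}{16}\lambda\mathfrak s-\zeta .$$
Assumption 2 gives $\mathbb E_+A\ge(\lambda+\delta)\mathfrak s\ge2\lambda\mathfrak s$. Together with Lemma 4, this yields
$$T(g)\ge\tfrac{61}{96}\lambda\mathfrak s+\tfrac{89}{256}\lambda\mathfrak t-3\Lambda-\zeta\ge\tfrac\lambda3(\mathfrak s+\mathfrak t)-3\Lambda-\zeta .$$
Lemma 3 completes the proof. ∎

### B.3 Proof of Theorem 2

Take $N=\lceil32(1+b\tau)+\ell\rceil$. Then $N/(eb\tau)\ge e+1/(b\tau)$ and $N\ge\ell$, so $(eb\tau/N)^N\le1/n$. By Lemma 5(3), $\lambda\mathbb EO/|\mathcal E|\le1/n$. Since $\lambda\tau\le1/2$, we also have $\mathbb E\zeta\lesssim\frac Dn(1+\lambda\ell/b)$.

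For every net point $g$, Lemma 5(3) and the inequality $Z(B)\le\sum_{\mathcal E}B_{ij}$ give
$$\widehat L(g)-\widehat L^*=\widehat{\mathbb E}_+(A-B)+\frac\lambda{|\mathcal E|}\sum_{\mathcal E}(B_{ij}-A_{ij})\ge T(g)-\frac{\lambda O}{|\mathcal E|}.$$
Apply this and Lemma 6 to the net point of $\widehat f$. For any fixed $f\in\mathcal F$, minimality of $\widehat f$ gives
$$\frac{\lambda p}{48}\mathrm{Err}_1(\widehat f)\le\widehat L(f)-\widehat L^*+\frac1{32n}+3\Lambda+\zeta+\frac{\lambda O}{|\mathcal E|}.$$
Take expectations, use $\mathbb E[\widehat L(f)-\widehat L^*]=L(f)-L^*$, and take the infimum over $f$. ∎

## C Proofs in Section 4.3

### C.1 Proof of Theorem 3(a)

Use $\mathcal F$ as its own net, with $\lambda=\gamma/2$ and $N=\lceil32(1+b/K)\rceil$. Define the antisymmetric statistic
$$T(f,g)=\widehat{\mathbb E}_+(G_g-G_f)+\frac\lambda{|\mathcal E|}\Big(Z\big((G_f-G_g)_+\big)-Z\big((G_g-G_f)_+\big)\Big).$$
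It uses only kernel values within batches. Let $\check f$ minimize $\max_{g\in\mathcal F}T(f,g)$ over $f\in\mathcal F$.

If $f^*$ is ideal, then $T(f,f^*)=T(f)$. Lemma 6 with $\Lambda=0$ gives $T(f^*,g)=-T(g)\le\zeta$ for all $g$. Therefore
$$\frac\lambda{48K}\mathrm{Err}_1(\check f)-\zeta\le T(\check f,f^*)\le\max_gT(f^*,g)\le\zeta .$$
The claim follows from $\mathbb E\zeta\lesssim\frac Dn(1+\gamma/b)$. ∎

### C.2 A Useful Lemma

**Lemma 7.** *Let $J$ be uniform on $[m]$. Given $J$, observe $m$ independent columns, where column $J$ has law $Q_1$ and the others have law $Q_0$. Suppose that $Q_0\ge\eta Q_1$ for some $\eta>0$. Then:*

1. *every estimator satisfies $\Pr(\check J=J)\le1/(m\eta)$;*
2. *the law of the observation is within total variation distance $1/(2\sqrt{m\eta})$ of $Q_0^{\otimes m}$.*

*Proof.* Let $\varrho_j\le1/\eta$ be the value of $dQ_1/dQ_0$ at column $j$, and let $\mathbb E_0$ refer to $Q_0^{\otimes m}$. Then
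$$\Pr(\check J=J)=\frac1m\sum_j\mathbb E_0[\varrho_j\mathbf 1\{\check J=j\}]\le\frac1{m\eta}.$$
The likelihood ratio of the observation is $m^{-1}\sum_j\varrho_j$. Under $\mathbb E_0$, it has mean $1$ and variance at most $1/(m\eta)$. The second claim follows from the Cauchy–Schwarz inequality. ∎

In the constructions below, we draw the problem at random and bound the average risk from below. This gives the same bound for some fixed problem.

### C.3 Proof of Theorem 3(b)

**The term $KD/(\gamma n)$.** Let $\theta=\gamma/K$ and $q=\min\{1/2,D/(4\theta n)\}$. A point is a pair $(c,t)\in\mathbb Z_K\times\{0,\dots,D\}$. Under $P$, the coordinate $c$ is uniform and independent of the *type* $t$. Type $0$ has probability $1-q$, and each other type has probability $q/D$.

For $v\in\{0,1\}^D$, put $v_0=0$, $y_v(c,t)=c+v_t$, and $f_v=z_{y_v}$. Draw $v$ uniformly, and generate pairs as in Example 1 with labels $y_v$. The resulting problem belongs to $\mathcal P(K,\gamma,\{f_v\})$.

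The type is independent of $y_{v'}(X)$, and $y_v-y_{v'}=v_t-v'_t$ vanishes with probability at least $1/2$. Hence
$$\mathrm{Err}_*(f_{v'})=\frac qD\|v-v'\|_1 .$$

Call a pair informative if it was generated by the first alternative in Example 1. Reveal which pairs are informative and the types of all views. The law of this information does not depend on $v$. Call $t\ge1$ *hidden* if no informative pair contains type $t$. This has probability at least $1-2n\theta q/D\ge1/2$.

When $t$ is hidden, the conditional law of the sample does not depend on $v_t$. Each bit is therefore misestimated with probability at least $1/4$, and
$$\mathbb E\,\mathrm{Err}_*(\check f)\ge q/4\gtrsim\min\{1,KD/(\gamma n)\}.$$
This proves the theorem if $b=n>K/4$, since then $\min\{\gamma,b\}\ge\gamma/4$. We may now assume $nb\le K^2/16$.

**The term $KD/(nb)$.** Let $m=2^D$, and define $f_j(x)=z_{x_j}$ on $[K]^m$. Put
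$$s=\min\Big\{\Big\lfloor\frac K4\Big\rfloor,\Big\lfloor\frac{K^2D}{16nb}\Big\rfloor\Big\}\ge1 .$$
Draw $J$ uniformly, and let $g_J$ be the identity on $[K]$. Independently for each $j\ne J$, draw $s$ uniformly random disjoint pairs in $[K]$. Let $g_j$ map each pair to its smaller element and fix the other elements. Draw independent uniform permutations $\sigma_1,\dots,\sigma_m$ of $[K]$.

Class $c$ consists of the single point $(\sigma_j(g_j(c)))_{j\le m}$. Pairs follow Example 1 with $\theta=1$. Then $f_J$ is ideal, and $\mathrm{Err}_*(f_j)=s/K$ for $j\ne J$.

Redrawing the permutations in every batch after the first does not change any kernel value within a batch. We do so, and reveal all resulting points and their labels. This includes all the learner's information, both for $b=n$ and for $b<n$.

Condition on the labels, and regard the $j$-th coordinates of the points as column $j$. We are in the setting of Lemma 7. If $g_j$ merges no two labels that share a batch, then column $j$ has law $Q_1$.

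At most $nb/2$ pairs of distinct labels share a batch. When the $s$ pairs are drawn one at a time, each draw has at least $K^2/8$ choices. Using $1-x\ge4^{-x}$ on $[0,1/2]$, we can take
$$\eta=(1-4nb/K^2)^s\ge2^{-8nbs/K^2}\ge2^{-D/2}.$$
Thus $\Pr(\check J=J)\le2^{-D/2}<3/4$, and
$$\mathbb E\,\mathrm{Err}_*(\check f)\ge\frac s{4K}\gtrsim\min\Big\{1,\frac{KD}{nb}\Big\}.$$
Choosing the construction with the larger bound completes the proof. ∎

### C.4 Proof of Theorem 4

**The term $KD/(\gamma n)$.** Use the first construction of Appendix C.3. With probability at least $q/2$, the test point $(c,t)$ has a hidden type. Independently, with probability at least $1/4$, the exemplars of classes $c$ and $c+1$ are $(c,0)$ and $(c+1,0)$.

On these events, the comparison that $S$ makes between the two exemplars is independent of $v_t$, which determines the correct class. The error is therefore at least $q/16$.

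If $b=n$ and $8n^2\log_2n>K^2D$, then $n>K\ge\gamma$, and this bound suffices. We may now assume $8nb\log_2n\le K^2D$.

**The term $KD/(nb\log_2n)$.** Let $m=2^D$ and
$$s=\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac{K^2D}{8nb\log_2n}\Big\rfloor\Big\}\ge1 .$$
Call classes $2i-1$ and $2i$ *twins* for $i\le s$. Put $\iota(c)=1$ if $c\le2s$ is even, and $\iota(c)=0$ otherwise. The *group* of class $c$ is $c-\iota(c)$, so twins share a group.

On $[K]\times\{0,1\}^m$, define $f_j(a,\omega)=z_{(a,\omega_j)}$, using $2K$ orthonormal vectors. Draw a uniform index $J$ and an independent uniform mask $M_a\in\{0,1\}^m$ for each group $a$.

A view of class $c$ in group $a$ is $(a,M_a\oplus\xi)$. Here $\xi_J=\iota(c)$, and the other bits of $\xi$ are independent with mean $1/n$. Pairs follow Example 1 with $\theta=1$. The classes are disjoint, and $f_J$ is ideal.

With probability $2s/K$, the class of the test point $X$ has a twin. In that case, let $\widetilde X$ and $\widetilde X'$ be the exemplars of its class and of the twin. Add these three points to the first batch, and redraw the masks in every later batch. This preserves the joint law of the learner's information and the three points. Condition on all labels. The bit coordinates then form the columns of Lemma 7.

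Consider the bit pattern that, in each batch and each pair of twins, equals $1$ on the views of the less frequent twin, with ties resolved arbitrarily. Let it equal $0$ on all other views. If the noise in a column $j\ne J$ equals this pattern, then that column has law $Q_1$, because the masks are uniform.

Let $V$ count the unordered pairs of sample indices that share a batch and have twin labels. The pattern has at most $2V+2$ ones. Hence we can take
$$\eta=n^{-2V-2}(1-1/n)^{2n+3}\ge2^{-7}n^{-2V-2}.$$
We have $\mathbb EV\le snb/K^2\le D/(8\log_2n)$. So $V\le D/(4\log_2n)$ with probability at least $1/2$, independently of the test class. On this event,
$$m\eta\ge2^{D/2-7}n^{-2}\ge2^{-7}n^9\ge4 .$$

By Lemma 7, the observation is then within total variation distance $1/4$ of $Q_0^{\otimes m}$. Under $Q_0^{\otimes m}$, the points $\widetilde X$ and $\widetilde X'$ are exchangeable given all other points. So $S$ prefers $\widetilde X$ with probability $1/2$, counting a tie as one half. Under the true law, the prediction is thus correct with probability at most $3/4$. We conclude that
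$$\mathbb E\,\mathrm{Err}_1(S)\ge\frac{2s}K\cdot\frac12\cdot\frac14\gtrsim\min\Big\{1,\frac{KD}{nb\log_2n}\Big\}.\qquad∎$$

### C.5 Proof of Proposition 1

Let $\mathbb X=[K]\times\{0,1\}$ be uniform, with the class given by the first coordinate. Generate pairs as in Example 1 with $\theta=1$. Put $r=\log K/\log\log K$ and $s=\lfloor r^2/200\rfloor$.

Let $f_0$ map class $c$ to $z_c$. For each $c>2s$, obtain $f_c$ from $f_0$ by two changes: map class $2i-1$ to $z_{2i}$ for all $i\le s$, and map the point $(c,1)$ to $z_1$. Then $\mathrm{Err}_*(f_c)=s/K$.

When $K$ balls are thrown into $K$ bins, the maximum load divided by $r$ tends to $1$ in probability (Raab and Steger, 1998). By symmetry, with probability $1-o(1)$, some class $c>2s$ therefore contains $\nu\ge r/2$ sample pairs.

Let $W$ count the ordered pairs $i\ne j$ in this class for which $X_i$ and $X_j'$ have different bits. By the law of large numbers, $W\ge\nu^2/3$ with probability $1-o(1)$.

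Let $V$ count the unordered pairs of sample indices whose labels are $2i-1$ and $2i$ for some $i\le s$. Since $\mathbb EV\le s$, we have $V\le4s$ with probability at least $3/4$.

On these events, $2V-W\le-\nu^2/6$. For large $K$, it follows that
$$n\big(\widehat L(f_c)-\widehat L(f_0)\big)\le\nu+\frac{\lambda}{n-1}(2V-W)\le\nu-\frac{\nu^2}{12}<0 .$$
Thus $\widehat f\ne f_0$ with probability at least $3/4-o(1)$, which proves the lower bound. The last assertion is Theorem 3(a) with $D=\lceil\log_2K\rceil$. ∎

## D Proof in Section 4.4

*Proof of Theorem 5.* Use the construction of Appendix A.3 with the given $K$, with $q=0$, and with $q'=D/(8n)$. This is an instance of Example 1 with $\theta=1$, and $f_J$ is ideal. By (5) with $\lambda=K/2$, every $j\ne J$ satisfies
$$L(f_j)-L^*=2q'(1-q')+\lambda(q')^2-\tfrac12\big(2q'-(q')^2\big)\ge\lambda(q')^2=\frac{KD^2}{128n^2}.$$

Let $J$ be uniform. Column $J$ of the observed bits is identically zero. Any other column is identically zero with probability $(1-q')^{2n}\ge2^{-D/2}$. Lemma 7 gives $\Pr(\check J=J)\le2^{-D/2}$, and the same holds for some fixed $J$. ∎
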